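# Dimension reduction and the learning rate of vector-valued ranking

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how many real scoring functions are needed to rank Hilbert space valued labels by coordinatewise dominance. We prove an analogue of the Johnson–Lindenstrauss lemma for this order. Any $n$ labels can be mapped into $\mathbb R^k$, $k=O(\varepsilon^{-2}\log^2 n)$, so that every dominance is kept and every new dominance is false by less than a fraction $\varepsilon$ of the distance between the two labels. Linear maps may need about $\sqrt n$ scores, and arbitrary maps may need $(\log n)^{3/2-o(1)}$. For bounded labels and an additive tolerance the exact order is $\varepsilon^{-2}\log n$. Finally, we turn any least square estimator into a ranking with logarithmically many scores, whose ranking error decays at the rate of the excess risk up to logarithms.

**Key Words:** Vector ranking, dominance order, dimension reduction, order dimension, least square loss

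## 1 Introduction

A ranking rule orders instances according to their unseen labels. When the labels are real numbers, the rule is usually given by one scoring function (see [1, 5]). When they are vectors, the natural order is dominance: $y\le y'$ means $y_i\le y'_i$ for every criterion $i$. A rule is then a map $F=(F_1,\dots,F_k)$, which places $x$ below $x'$ if $F(x)\le F(x')$.

Liu, Sheng and Ye [15] start from this order on $\mathbb R^d$ and pass to labels in a Hilbert space. For a distribution $\rho$ with $\|y\|\le M$, they analyze a kernel method for the risk
$$\mathcal E_\rho(f)=E\|(y-y')-(f(x)-f(x'))\|^2,$$
where $(x,y)$ and $(x',y')$ are independent. The regression function $f_\rho(x)=E(y|x)$ is a minimizer, and by Lemma 2.1 of [15] the excess risk is
$$\Delta(f):=\mathcal E_\rho(f)-\mathcal E_\rho(f_\rho)=E\|(f-f_\rho)(x)-(f-f_\rho)(x')\|^2. \tag{1}$$

The order plays no part in that analysis, and two questions remain. First, the estimator has one score for each criterion, hence possibly infinitely many. How many scores does the order really require? Second, a small excess risk does not make $f$ a good ranking. For $x$ uniform on $[0,1]$ and $f_\rho(x)=(x,0)$, the rule $f(x)=(x,-\eta x)$ has $\Delta(f)=\eta^2/6$, yet for every $\eta>0$ it declares all distinct instances incomparable. Can a correct partial order be recovered from $f$?

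The least number of scores that represent a partial order exactly is its Dushnik–Miller dimension [7]. For $n$ labels it can be $n/2$, although it is logarithmic for sparse orders [10]. Representations with few scores are sought in multi-objective optimization [3], in the design of performance scores [6, 12] and in representation learning [21]. For distances, a small relative error reduces the dimension to $O(\log n)$, by the Johnson–Lindenstrauss lemma [11]. We know of no earlier result of this kind for dominance.

### 1.1 Ranking with few scores

The label space is $\ell_2$, which contains every $\mathbb R^d$. We write $v_+$ for the coordinatewise positive part, so $\|(y-y')_+\|$ measures how far $y\le y'$ is from being true. A map is *isotone* if $y\le y'$ implies $F(y)\le F(y')$. The letters $c,C$ denote positive absolute constants.

Let $S\subset\ell_2$ be finite. We call $F:S\to\mathbb R^k$ an *$\varepsilon$-ranking* of $S$ if, for all distinct $y,y'\in S$,
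$$y\le y'\ \Longrightarrow\ F(y)\le F(y')\ \Longrightarrow\ \|(y-y')_+\|<\varepsilon\|y-y'\|. \tag{2}$$
Let $k(n,\varepsilon)$ be the least $k$ such that every set of at most $n$ labels has an $\varepsilon$-ranking with $k$ scores. Nothing is assumed about the norms or the mutual distances of the labels.

**Theorem 1.1.** (a) For all $n\ge2$ and $0<\varepsilon\le1$,
$$k(n,\varepsilon)\le C\varepsilon^{-2}\log^2 n. \tag{3}$$
The scores can be taken to be decision trees with at most $n$ leaves that are isotone on all of $\ell_2$.

(b) For all $0<\varepsilon\le1/3$ and all $n$ larger than an absolute constant,
$$k(n,\varepsilon)\ge c\Big(\frac{\log n}{\log\log n}\Big)^{3/2}. \tag{4}$$

Thus dominance admits an exponential reduction of dimension, but it is strictly harder to preserve than distance.

For bounded labels an additive tolerance is also natural. Define $k_0(n,\varepsilon)$ like $k(n,\varepsilon)$, but for sets in the unit ball and with the last inequality of (2) replaced by $\|(y-y')_+\|<\varepsilon$.

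**Theorem 1.2.** If $0<\varepsilon\le1/8$ and $n\ge\varepsilon^{-3}$, then
$$c\,\varepsilon^{-2}\log n\le k_0(n,\varepsilon)\le C\varepsilon^{-2}\log n .$$
The lower bound also holds for $k(n,\varepsilon)$.

### 1.2 The learning rate

We return to the distribution $\rho$. The ranking error of a rule $F:X\to\mathbb R^k$ at tolerance $\varepsilon$ is
$$\begin{aligned}\mathcal R_\varepsilon(F)={}&P\{f_\rho(x)\le f_\rho(x'),\ F(x)\not\le F(x')\}\\&+P\{\|(f_\rho(x)-f_\rho(x'))_+\|\ge\varepsilon,\ F(x)\le F(x')\}.\end{aligned}$$
The first term counts every missed dominance, with no margin.

Let $f$ be an estimator and let $x_0,\dots,x_m$ be fresh unlabeled instances drawn from the marginal $\rho_X$. Independently for $j=1,\dots,k$, we build a two-valued score as follows. Draw a uniform sign $\sigma$ and independent standard exponential variables $\xi_1,\xi_2,\dots$, and put
$$\gamma(y)=\sup_i\frac{(\sigma y_i)_+}{\sqrt{\xi_i}},\qquad t(x)=\gamma\big(f(x)-f(x_0)\big). \tag{5}$$
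Draw $\theta$ uniformly from the set $\Theta$ of points of $[3M,3M+\varepsilon/8]$ that satisfy
$$\#\{1\le l\le m:\ |t(x_l)-\theta|\le s\}\le 64ms/\varepsilon\quad\text{for all }s>0 .$$
Finally set
$$F_j(x)=\sigma\,\mathbf 1\{t(x)>\theta\}. \tag{6}$$

Write $\psi(s)=s\log(e/s)$ for $0<s\le1$, $\psi(0)=0$, and $\psi(s)=1$ for $s>1$. This function is concave and nondecreasing.

**Theorem 1.3.** Let $\|y\|\le M$ almost surely, $0<\varepsilon\le2M$, and $f\in L^2(\rho_X;\ell_2)$. Then the rule (6) satisfies
$$E\,\mathcal R_\varepsilon(F)\le\exp\Big(-\frac{k\varepsilon^2}{9000M^2}\Big)+Ck\Big[\psi\Big(\frac{\Delta(f)}{\varepsilon^2}\Big)+\frac1m\Big]. \tag{7}$$

Some comments on the three theorems follow.

- Take $k=\lceil9000M^2\varepsilon^{-2}\log m\rceil$ and fix $\varepsilon$. If $E\Delta(f)=O(m^{-\beta})$ with $0<\beta\le1$, then (7) gives $E\mathcal R_\varepsilon(F)=O(m^{-\beta}\log^2m)$, whatever the number of criteria. Since $\Delta(f)\le2E\|f(x)-f_\rho(x)\|^2$, this applies to vector-valued regression estimators [4, 14] as well as to the scheme of [15].

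- An error $\mathcal R_\varepsilon\le\alpha$ may require $c\,\varepsilon^{-2}\log(1/\alpha)$ scores when $M=1$, $\varepsilon\le1/8$ and $\alpha\le\varepsilon^6/4$. To see this, let $f_\rho(x)$ be uniform on the extremal set of Theorem 1.2 with $n=\lceil\alpha^{-1/2}\rceil-1$. Then no pair may be wrong.

- No conversion based on $f$ and unlabeled data can be better than linear in $\Delta(f)$. For $f=0$ and the two scalar targets $f_\rho=\pm\varepsilon\mathbf 1_A$, the two ranking errors add up to at least $2\rho_X(A)(1-\rho_X(A))=\Delta(f)/\varepsilon^2$.

- The scores in (3) cannot be linear. Take the labels $0,e_1,\dots,e_N$ and $w=N^{-1/2}\sum_{i\le N}e_i$, with $N\ge4$ and $\varepsilon\le1/2$. By (2), each $e_i$ must exceed $w$ in some score. A linear isotone score has coefficients $a_i\ge0$, and $a_i>N^{-1/2}\sum_la_l$ holds for fewer than $\sqrt N$ indices. Hence $k>\sqrt N$.

- The coordinatewise order matters. For the cone $\{(t,u):t\ge\|u\|\}$, the label $(0,e_i)$ is below $(\sqrt2,-e_j)$ exactly when $i\ne j$. For $i=j$, the distance of their difference from the cone exceeds one sixth of its norm. An isotone score reverses at most one of these pairs, so $n/2$ scores are needed.

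- Lemma 2.2 gives $C_p(\varepsilon^{-1}\log n)^p$ scores in $\ell_p$, and its proof applies equally to finite subsets of $L^p$. The ratio $\|v_+\|/\|v\|$ is the usual index of almost stochastic dominance, for distribution functions when $p=1$ [13] and for quantile functions when $p=2$ [2]. So polylogarithmically many scores place $n$ distributions in an order lying between stochastic dominance and almost stochastic dominance.

- By Theorem 1.2, the factor $\varepsilon^{-2}$ in (3) is optimal. We have not determined the exact power of $\log n$ in $k(n,\varepsilon)$, which lies between $3/2$ and $2$.

## 2 Proofs

We use four known results.

**(A)** (Lovász [16].) If the $b$-element subsets of a $3b$-element set are colored so that disjoint subsets get different colors, then at least $b+2$ colors are used.

**(B)** (Petridis [19].) Let $U,B$ be finite nonempty subsets of an abelian group and let $\kappa=|U+B|/|U|$. If $|U'+B|\ge\kappa|U'|$ for all $U'\subset U$, then $|U+B+D|\le\kappa|U+D|$ for every finite $D$.

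**(C)** (Dvoretzky–Kiefer–Wolfowitz inequality [18].) The supremum distance $D_m$ between a distribution function and its empirical version from $m$ independent points satisfies $P(D_m>s)\le2e^{-2ms^2}$. Hence $ED_m^2\le1/m$.

**(D)** (Hardy–Littlewood inequality.) For a probability measure $\nu$ on $\mathbb R$ and $a>0$, the set of $\theta$ such that $\nu([\theta-s,\theta+s])>2as$ for some $s>0$ has length at most $2/a$.

We begin with the construction for (3). A *cut* is a pair $(i,\theta)\in\mathbb N\times\mathbb R$. It sends $y$ left if $y_i\le\theta$ and right otherwise. Fix $1\le p<\infty$. For $a\in\ell_p$, let $\mu_a$ be the measure on cuts with density $p|\theta-a_i|^{p-1}$. Random cuts of this kind come from explainable clustering [8, 17], where one bounds the probability that two points are separated. Here we must also control the direction in which they are first separated.

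**Lemma 2.1.** Let $H$ be the set of cuts that separate $y$ and $y'$, and let $H^+$ consist of those that send $y$ right and $y'$ left. Then
$$\mu_a(H^+)\ge2^{1-p}\|(y-y')_+\|_p^p,\qquad \mu_a(H)\ge2^{1-p}\|y-y'\|_p^p. \tag{8}$$
If $\|y-a\|_p\le R$ and $\|y'-a\|_p\le R$, then
$$\mu_a(H)\le2pR^{p-1}\|y-y'\|_p. \tag{9}$$

*Proof.* Let $\phi(s)=\operatorname{sgn}(s)|s|^p$. Then
$$\mu_a(H^+)=\sum_i\big(\phi(y_i-a_i)-\phi(y_i'-a_i)\big)_+,$$
and $\mu_a(H)$ is the same sum with absolute values. For $s\ge s'$,
$$2^{1-p}(s-s')^p\le\phi(s)-\phi(s')\le p\big(|s|^{p-1}+|s'|^{p-1}\big)(s-s').$$
The first inequality holds because the integral of $\phi'$ over an interval of given length is least when the interval is centered at $0$. It gives (8). The second inequality and Hölder's inequality give (9). ∎

Consider a finite binary tree of cuts, with its leaves numbered from left to right. Let $g(y)$ be the number of the leaf reached by $y$. This score is isotone: if $y\le y'$, no cut sends $y$ right and $y'$ left.

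**Lemma 2.2.** For every set $S\subset\ell_p$ of $n\ge2$ points there is a random tree with $n$ leaves such that, for all distinct $y,y'\in S$,
$$P\{g(y)>g(y')\}\ge\frac{c_p}{(\log n)^{p-1}}\Big(\frac{\|(y-y')_+\|_p}{\|y-y'\|_p}\Big)^p. \tag{10}$$
Here $c_p>0$ depends only on $p$.

*Proof.* Put $T=2^{2p+1}\log n$ and $R_j=2^{-j}\operatorname{diam}S$. We identify a leaf with the set of points of $S$ that reach it. Starting from the single leaf $S$, we grow the tree in stages $j=0,1,\dots$.

For each leaf $V$ present at the start of stage $j$, choose a point $a\in V$. Let cuts arrive as a Poisson process of intensity $\mu_a$ for a time $T/R_j^p$. Apply each arriving cut to every current leaf inside $V$ that it splits. Only cuts that separate two points of $V$ matter, and by (9) these have finite measure.

Two points at a distance in $(R_{j+1},R_j]$ are, by (8), still together after stage $j$ with probability at most
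$$\exp\big(-TR_j^{-p}\,2^{1-p}(R_j/2)^p\big)=n^{-4}.$$
The same bound holds at each later stage, so almost surely the process ends with $n$ singleton leaves. A union bound over pairs shows that, with probability at least $7/8$, for every $j$ all leaves at the start of stage $j$ have diameter at most $R_j$.

Fix $y\ne y'$ and put $\ell=\|y-y'\|_p$. Let $A_j$ be the event that $y,y'$ begin stage $j$ in a common leaf of diameter at most $R_j$ and are separated during that stage. These events are disjoint, and $\sum_jP(A_j)\ge7/8$. By (9), $P(A_j)\le2pT\ell/R_j$. With $K=16pT$, summing a geometric series gives
$$\sum_{j:\,R_j>K\ell}P(A_j)\le\frac{4pT}{K}=\frac14,\qquad\text{so}\qquad\sum_{j:\,R_j\le K\ell}P(A_j)\ge\frac12. \tag{11}$$

Condition on the tree at the start of stage $j$ and on $A_j$. The first arriving cut in $H$ splits the leaf containing $y,y'$ and decides their order. Its law is $\mu_a$ restricted to $H$ and normalized. If $R_j\le K\ell$, then (8) and (9) give
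$$P\{g(y)>g(y')\mid A_j\}\ge\frac{2^{1-p}\|(y-y')_+\|_p^p}{2pK^{p-1}\ell^p}.$$
Together with (11), this proves (10). ∎

The next two lemmas give the lower bounds. The use of (A) to bound order dimension appears in Füredi [9].

**Lemma 2.3.** Let $F$ be isotone. Suppose that labels $u_A,w_A$, indexed by a family of sets, satisfy $u_A\le w_{A'}$ whenever $A\cap A'=\emptyset$. If $F_{j(A)}(u_A)>F_{j(A)}(w_A)$ for every $A$, then disjoint sets have different indices $j(A)$.

*Proof.* A common index $j$ for disjoint $A,A'$ would give
$$F_j(u_A)>F_j(w_A)\ge F_j(u_{A'})>F_j(w_{A'})\ge F_j(u_A).\qquad∎$$

The main step toward (4) is the following statement. On a large grid, an isotone function can seldom prefer a long step in one coordinate to a short step in all coordinates. We write $\mathbf 1=(1,\dots,1)$.

**Lemma 2.4.** Let $N$ be sufficiently large, $r=\lceil3\log_2N\rceil$ and $Q=\{1,\dots,Nr\}^N$. Let $h\ge1$ be an integer. For an isotone $g:\mathbb Z^N\to\mathbb R$, put
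$$I_g(z)=\{i:\ g(z+he_i)>g(z+2r\mathbf 1)\}.$$
Then $\sum_{z\in Q}|I_g(z)|\le h|Q|$.

*Proof.* Let $Q'=\{z\in Q:|I_g(z)|\ge h\}$. The sum is at most $(h-1)|Q|+N|Q'|$, so it suffices to prove $|Q'|\le|Q|/N$. Suppose that this fails.

*Step 1: a subset of slow growth.* Write $B_t=\{0,\dots,t\}^N$, $B=B_r$ and $\eta=1/\log|Q|$. Choose a nonempty $U\subset Q'$ that minimizes $|U+B|/|U|^{1-\eta}$, and put $\kappa=|U+B|/|U|$. Since $|Q+B|\le e|Q|$ and $|Q'|^\eta\le e$,
$$\kappa\le\frac{|Q'+B|}{|Q'|^{1-\eta}}\le e^2N. \tag{12}$$
A single point would give $\kappa=(r+1)^N$, so $|U|\ge2$. By minimality, every $U'\subset U$ satisfies
$$|U'+B|\ge\big(|U'|/|U|\big)^{1-\eta}|U+B|\ge\kappa|U'|. \tag{13}$$
Hence (B) applies, and
$$|U+B_{2r}|\le\kappa|U+B|. \tag{14}$$

*Step 2: two overlapping halves.* Sort $U$ by the value of $g(z+2r\mathbf 1)$, breaking ties arbitrarily. Split it into a lower part $U_1$ and an upper part $U_2$, each of size at most $2|U|/3$. For $r\le t\le2r$ let
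$$W_t=(U_1+B_t)\cap(U_2+B_t).$$
By (13),
$$\begin{aligned}|W_r|&=|U_1+B|+|U_2+B|-|U+B|\\&\ge\big((3/2)^\eta-1\big)|U+B|\ge0.4\,\eta\,|U+B|.\end{aligned} \tag{15}$$

*Step 3: the overlap doubles at each step.* Call $i$ an *exit* of $w$ if $w+he_i\notin U_1+B_{2r}$. Every $w\in W_t$ has at least $h$ exits. Indeed, $w\ge z_2$ for some $z_2\in U_2$. For $i\in I_g(z_2)$ and every $z_1\in U_1$,
$$g(w+he_i)\ge g(z_2+he_i)>g(z_2+2r\mathbf 1)\ge g(z_1+2r\mathbf 1).$$
Since $g$ is isotone, $w+he_i\notin z_1+B_{2r}$.

Fix $r\le t<2r$. Put $V_0=W_t$ and $V_i=V_{i-1}+\{0,e_i\}$ for $1\le i\le N$. All these sets lie in $W_{t+1}\subset U_1+B_{2r}$. If $i$ is an exit of $w\in W_t$, then $w\in V_{i-1}$ and $w+he_i\notin V_{i-1}$. The first of the points $w+e_i,\dots,w+he_i$ that is outside $V_{i-1}$ therefore belongs to $V_i\setminus V_{i-1}$. Any given point arises in this way from at most $h$ points $w$. Thus
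$$|V_i|-|V_{i-1}|\ge\frac1h\,\#\{w\in W_t:\ i\text{ is an exit of }w\}.$$
Summing over $i$ gives $|W_{t+1}|\ge|V_N|\ge2|W_t|$.

It follows that $2^r|W_r|\le|W_{2r}|\le|U+B_{2r}|$. By (14) and (15),
$$\kappa\ge0.4\,\eta\,2^r\ge\frac{0.4\,N^2}{\log(Nr)}.$$
This contradicts (12) for large $N$. ∎

We turn to the scores (6). The variable $\gamma$ in (5) is the max-stable sketch of [20], which was introduced to estimate norms and distances. It is almost surely finite for each $y\in\ell_2$. For every $\theta$, the function $g_\theta(y)=\sigma\mathbf 1\{\gamma(y)>\theta\}$ is isotone.

**Lemma 2.5.** Let $\|y\|,\|y'\|\le\tau$ and $\|(y-y')_+\|\ge\delta>0$. With probability at least $\delta^2/(250\tau^2)$, we have $g_\theta(y)>g_\theta(y')$ for all $\theta\in[\tau,\tau+\delta/4]$.

*Proof.* Write $y_-=(-y)_+$. Coordinatewise,
$$(y-y')_+=(y_+-y'_+)_++(y'_--y_-)_+,$$
so one of the two terms has norm at least $\delta/2$. In the first case take $(a,a')=(y_+,y'_+)$ and require $\sigma=1$. In the second take $(a,a')=(y'_-,y_-)$ and require $\sigma=-1$.

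Let $\tau'=\tau+\delta/4$, which is at most $3\tau/2$. In either case it suffices to have, in addition,
$$\sup_i a_i'/\sqrt{\xi_i}\le\tau\qquad\text{and}\qquad\sup_i a_i/\sqrt{\xi_i}>\tau'.$$
By independence, this has probability $e^{-\|a'\|^2/\tau^2}(1-e^{-s})$, where
$$s=\sum_i\Big(\frac{a_i^2}{\tau'^2}-\frac{a_i'^2}{\tau^2}\Big)_+\ge\frac{\|(a-\frac{\tau'}{\tau}a')_+\|^2}{\tau'^2}\ge\frac{(\delta/2-\delta/4)^2}{\tau'^2}\ge\frac{\delta^2}{36\tau^2}.$$
The last quantity is at most $1/9$, and $1-e^{-v}\ge0.9v$ for $0\le v\le1/9$. The required probability is therefore at least $\frac12e^{-1}\cdot0.9\,\delta^2/(36\tau^2)\ge\delta^2/(250\tau^2)$. ∎

**Lemma 2.6.** The set $\Theta$ has length at least $\varepsilon/16$, and each score (6) satisfies
$$P\{f_\rho(x)\le f_\rho(x'),\ F_j(x)>F_j(x')\}\le C\psi\big(\Delta(f)/\varepsilon^2\big)+2/m.$$
The probability includes the randomness of the construction.

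*Proof.* Apply (D), with $a=32/\varepsilon$, to the empirical measure of $t(x_1),\dots,t(x_m)$. At most a length $\varepsilon/16$ is removed from $[3M,3M+\varepsilon/8]$, which proves the first claim.

Put $u(x)=f_\rho(x)-f_\rho(x_0)$ and $\hat u(x)=f(x)-f(x_0)$. By (1),
$$E\|\hat u(x)-u(x)\|^2=\Delta(f). \tag{16}$$
Let $q(x)=\sup_i|\hat u_i(x)-u_i(x)|/\sqrt{\xi_i}$. Then $|t(x)-\gamma(u(x))|\le q(x)$. A union bound over $i$ gives
$$P\{q(x)^2>s\mid x,x_0\}\le\|\hat u(x)-u(x)\|^2/s. \tag{17}$$

Suppose that $u(x)\le u(x')$ and $F_j(x)>F_j(x')$. Then $\theta$ lies between $t(x)$ and $t(x')$. Moreover $\sigma t(x)>\sigma t(x')$, while $\sigma\gamma(u(x))\le\sigma\gamma(u(x'))$. Hence $|t(x)-t(x')|\le q(x)+q(x')$, and both values are within $2\max\{q(x),q(x')\}$ of $\theta$. By the symmetry of $x$ and $x'$, the probability in the lemma is at most
$$2P\{|t(x)-\theta|\le2q(x),\ |t(x')-\theta|\le2q(x)\}. \tag{18}$$

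Condition on everything except $\theta$ and $x'$, and write $q=q(x)$. The first condition in (18) has probability at most $64q/\varepsilon$, by the bound on the length of $\Theta$. For each $\theta\in\Theta$, the second has probability at most $128q/\varepsilon+2D_m$. Here $D_m$ is the distance in (C) for $t(x_1),\dots,t(x_m)$, which are independent given $x_0,\sigma,(\xi_i)$. So the conditional probability of both conditions is at most
$$\min\Big\{1,\ \frac{64q}{\varepsilon}\Big(\frac{128q}{\varepsilon}+2D_m\Big)\Big\}\le\min\{1,Cq^2/\varepsilon^2\}+D_m^2 .$$
Since $\int_0^1\min\{1,v/s\}\,ds=\psi(v)$, (17), Jensen's inequality and (16) give
$$E\min\{1,Cq^2/\varepsilon^2\}\le\psi\big(C\Delta(f)/\varepsilon^2\big)\le C\psi\big(\Delta(f)/\varepsilon^2\big).$$
The bound $ED_m^2\le1/m$ completes the proof. ∎

**Proof of Theorem 1.1.** (a) Take $k$ independent trees from Lemma 2.2 with $p=2$. The resulting map $F$ is isotone. A pair of distinct labels with $\|(y-y')_+\|\ge\varepsilon\|y-y'\|$ satisfies $F(y)\le F(y')$ with probability at most $\exp(-c_2k\varepsilon^2/\log n)$. For $k=\lceil3c_2^{-1}\varepsilon^{-2}\log^2n\rceil$ this is at most $n^{-3}$. A union bound shows that $F$ is an $\varepsilon$-ranking with probability at least $1-1/n$.

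(b) Take $N,r,Q$ as in Lemma 2.4, and put $h=\lceil2r\sqrt N\rceil$ and $b=\lceil N\log N\rceil$. Divide $3bN$ coordinates into blocks $D_1,\dots,D_N$ of size $3b$. For $z\in\mathbb Z^N$ write $\tilde z=\sum_iz_i\mathbf 1_{D_i}$.

Let $S$ consist of the following labels, for all $z\in Q$, $i\le N$ and $A\subset D_i$ with $|A|=b$:
$$u_{z,A}=\tilde z+h\mathbf 1_A,\qquad w_{z,A}=\tilde z+2r\mathbf 1+h\mathbf 1_{D_i\setminus A}.$$
Then $|S|\le2N8^b|Q|$, so $\log|S|\le CN\log N$. For $v=u_{z,A}-w_{z,A}$ we have
$$\|v_+\|^2=b(h-2r)^2,\qquad\|v\|^2\le3b(h+2r)^2+12bNr^2\le6b(h+2r)^2.$$
Since $r/h\to0$, it follows that $\|v_+\|\ge\|v\|/3$ for large $N$.

Let $F:S\to\mathbb R^k$ be an $\varepsilon$-ranking with $\varepsilon\le1/3$. Extend each score isotonically to $\mathbb R^{3bN}$ by
$$F_j(y)=\max\big(\{F_j(s):s\in S,\ s\le y\}\cup\{\min_SF_j\}\big),$$
and put $g_j(z)=F_j(\tilde z)$.

Fix $z$ and $i$. For every $A\subset D_i$ of size $b$, some score satisfies $F_j(u_{z,A})>F_j(w_{z,A})$. Also $u_{z,A}\le w_{z,A'}$ for disjoint $A,A'\subset D_i$. By Lemma 2.3 and (A), at least $b+2$ different indices $j$ occur. Each of them satisfies
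$$g_j(z+he_i)\ge F_j(u_{z,A})>F_j(w_{z,A})\ge g_j(z+2r\mathbf 1)$$
for some $A$, so $i\in I_{g_j}(z)$. Summing over $z$ and $i$ and using Lemma 2.4, we get
$$(b+2)N|Q|\le\sum_{j=1}^k\sum_{z\in Q}|I_{g_j}(z)|\le kh|Q|.$$
Hence $k\ge bN/h\ge cN^{3/2}$. Given a large $n$, choose $N=\lfloor c'\log n/\log\log n\rfloor$ with $c'$ so small that $|S|\le n$. This proves (4). ∎

**Proof of Theorem 1.2.** For the upper bound, take $k=\lceil500\varepsilon^{-2}\log n\rceil$ independent copies of the isotone score $g_\theta$ with $\theta=1$. By Lemma 2.5, a pair with $\|(y-y')_+\|\ge\varepsilon$ satisfies $F(y)\le F(y')$ with probability at most $n^{-2}$. There are fewer than $n^2$ such pairs, so some outcome works for all of them.

For the lower bound, put $J=\lfloor1/(3\varepsilon^2)\rfloor\ge1/(4\varepsilon^2)$ and $b=\lfloor\log_8(n/(2J))\rfloor$. Since $n/(2J)\ge\varepsilon^2n\ge n^{1/3}\ge8$, we have $b\ge1$ and $b+2\ge\frac13\log_8n$.

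Take $J$ blocks of $3b$ coordinates. For every $b$-element set $A$ contained in one block, let
$$u_A=\frac{\varepsilon}{\sqrt b}\mathbf 1_A,\qquad w_A=\frac{\varepsilon}{\sqrt b}(\mathbf 1-\mathbf 1_A).$$
These are at most $2J8^b\le n$ labels in the unit ball. They satisfy $\|(u_A-w_A)_+\|=\varepsilon$ and $\|u_A-w_A\|\le1$. Under either tolerance, some score must therefore put $u_A$ above $w_A$.

Also $u_A\le w_{A'}$ whenever $A$ and $A'$ are disjoint. By Lemma 2.3 and (A), each block uses at least $b+2$ scores, and different blocks use different scores. Thus $k\ge J(b+2)\ge\varepsilon^{-2}(\log n)/25$. ∎

**Proof of Theorem 1.3.** By Lemma 2.6 and a union bound over the $k$ scores, the first term of $\mathcal R_\varepsilon(F)$ has expectation at most $Ck[\psi(\Delta(f)/\varepsilon^2)+1/m]$.

For the second term, use $u$ and $\hat u$ from the proof of Lemma 2.6. By (16) and Markov's inequality, $\|\hat u-u\|\le\varepsilon/4$ at both $x$ and $x'$, except with probability at most
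$$\min\{1,32\Delta(f)/\varepsilon^2\}\le32\,\psi\big(\Delta(f)/\varepsilon^2\big).$$
Fix $x,x',x_0$ outside this exceptional event, with $\|(f_\rho(x)-f_\rho(x'))_+\|\ge\varepsilon$. Then
$$\|\hat u(x)\|,\ \|\hat u(x')\|\le2M+\varepsilon/4\le3M,\qquad\|(\hat u(x)-\hat u(x'))_+\|\ge\varepsilon/2.$$

Apply Lemma 2.5 with $\tau=3M$ and $\delta=\varepsilon/2$. For each $j$, its event has probability at least $\varepsilon^2/(9000M^2)$ and forces $F_j(x)>F_j(x')$, whichever threshold is drawn from $\Theta$. These events depend only on the variables $\sigma,(\xi_i)$ of the respective scores, so they are independent. Hence $F(x)\le F(x')$ with probability at most $\exp(-k\varepsilon^2/(9000M^2))$. Adding the three bounds gives (7). ∎
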